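\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{{\bf E}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\Cc}{{\cal C}}
\newcommand{\Pt}{\tilde P}
\newcommand{\Tc}{T_{\rm CFTP}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Speeding up FMMR for spanning trees:\\ From Aldous--Broder to Wilson\\}
\vspace{3ex}
{\sl ABSTRACT}
\end{center}

\begin{small}
Dobrow and Fill showed that, for the move-to-front chain, the FMMR perfect sampler can be made far faster than coupling from the past (CFTP) by a good choice of initial state. We ask which initial state is best for random spanning trees, where CFTP is the Aldous--Broder algorithm. The answer is a Hamiltonian path, and FMMR started there turns out to be Wilson's cycle-popping algorithm. More generally, for every irreducible chain and every initial tree, FMMR reads the same random input and returns the same tree as a game of internal aggregation followed by cycle popping. This gives the running time distribution from every start. It also gives a coupling of the Aldous--Broder and Wilson algorithms, as asked for by Fredes and Marckert. For reversible chains of bounded degree we find the mean running time from the worst start, up to constants. On the $n$-vertex torus of dimension $d\ge3$, the best, random, and worst starts take time of order $n$, $n\ln n$, and $n^{1+1/d}$, and we give the leading constants.

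\medskip\noindent
{\em AMS subject classifications.} Primary 60J10; secondary 05C81, 65C05, 68W20.

\medskip\noindent
\end{small}

\section{Introduction and summary}

The perfect sampler of Fill, Machida, Murdoch, and Rosenthal~\cite{Fill,FMMR}, known as FMMR, lets its user pick an initial state. Its running time from state~$z$ is distributed as that of coupling from the past (CFTP) conditioned to output~$z$. Dobrow and Fill~\cite{DF} turned this fact into a method: look for an output that CFTP produces unusually fast, and start FMMR there. For the move-to-front chain they found the running time from every state, and the best state can be exponentially better than a random one. They also noted that their target distribution is easy to sample directly, that so complete an analysis seems seldom to be available, and that it was unclear whether the method would help with a problem of practical interest.

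We try the method on random spanning trees. Here CFTP is the algorithm of Aldous~\cite{Aldous} and Broder~\cite{Broder}, which runs a walk until it has covered the graph. So our question is: \emph{which tree should FMMR start from, and what algorithm does one get?}

Let $P$ be any irreducible chain on $n$ vertices, and fix a root~$r$. Our main result (Theorem~\ref{main}) is a pathwise identity. It implies that the running time of FMMR from a tree~$z$ is
\begin{equation}\label{sum}
T_z=G_z+W_r,\qquad\mbox{with $G_z$ and $W_r$ independent.}
\end{equation}
Here $W_r$ is the running time of Wilson's algorithm~\cite{Wilson}, and $G_z$ is the length of a game in which balls walk from the root and the branch points of~$z$ until they have filled its leaves. We draw three conclusions.

\emph{The best start is a Hamiltonian path.} From a path, and up to the moment when coalescence is assured, FMMR reads exactly the transitions that Wilson's algorithm rooted at the end of the path reads, and it arrives at the same tree (Theorem~\ref{best}). Thus the two classical tree samplers are one algorithm started in two different ways.

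\emph{The worst start can be polynomially slower than CFTP.} For reversible chains of bounded degree, its mean running time is, up to constants, the cover time plus an explicit sum of hitting-time gradients (Theorem~\ref{worst}). On tori we obtain exact asymptotics; see Table~1.

\emph{Wilson's algorithm sits inside the Aldous--Broder algorithm.} They can be coupled to return the same tree, with each step of the first appearing, reversed, as a step of the second. The number of remaining steps is independent of Wilson's running time (Theorem~\ref{coupling}). Fredes and Marckert~\cite[Open question~1]{FMsurvey} asked for a coupling in which the two constructions use the same trajectories and give the same result. Wilson's own comparison of the running times is between means. Nunes, Iacobelli, and Figueiredo~\cite{NIF} showed that on the complete graph the two algorithms build partial trees of equal law at suitable stopping times.

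The closest earlier work is the combinatorial proof of the Aldous--Broder theorem by Fredes and Marckert~\cite{FM}. They introduced the game above, under the name \emph{golf}. They showed that a covering path with its first-entrance tree removed decomposes into a game of golf and a heap of cycles avoiding the last vertex visited. A version of~\eqref{sum} for the cover time, with a random root and dependent summands, is implicit in their decomposition, which they use to compute the law of the tree. Our proof shares with theirs, and with that of Hu, Lyons, and Tang~\cite{HLT}, the Euler-tour argument behind the BEST theorem. What we add is the identity of algorithms, outputs included, the independence at a fixed root, and the three conclusions above.

Some limits should be stated. We obtain no sampler faster than Wilson's; on the contrary, we show that no initial tree yields one. We count sampled transitions of~$P$ and ignore the bookkeeping for the tree. Finally, the best path may have probability zero under the target distribution. We prove that FMMR is exact from such a start too, so no Hamiltonian path of the underlying graph has to be found.

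Section~\ref{review} describes the algorithms. Section~\ref{every} proves the identity and finds the best start. Section~\ref{rates} estimates the running time and treats examples. Section~\ref{last} gives the coupling.

\section{Perfect sampling of trees}\label{review}

Let $P$ be an irreducible transition matrix on a set~$V$ of $n\ge2$ vertices, with stationary distribution~$\rho$ and time reversal~$\Pt$. Write $H(u,v)$ for the mean hitting time of~$v$ from~$u$, and put
$$
h:=\max_{u,v}H(u,v),\qquad \kappa(u,v):=H(u,v)+H(v,u).
$$

A \emph{tree rooted at~$v$} is a map $z:V\setminus\{v\}\to V$ whose iterates lead every vertex to~$v$. We identify it with its set of arrows $u\to z(u)$. Its weight is $\wt(z):=\prod_{u\ne v}P(u,z(u))$, and it is \emph{admissible} if $\wt(z)>0$. A \emph{leaf} is a vertex with no children, and a \emph{Hamiltonian path} is a tree with one leaf. Trees are not assumed admissible unless we say so. The target distribution is
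$$
\mu(z)\propto\wt(z),\qquad z\mbox{ rooted at }r.
$$
For simple random walk on a graph, $\mu$ is the law of the uniform spanning tree.

\subsection{CFTP}

Given a tree rooted at~$x'$, the \emph{forward move} along $x'\to x$ inserts the arrow $x'\to x$ and then deletes the arrow out of~$x$. The result is a tree rooted at~$x$. Let $U$ be an excursion of~$P$ from~$r$ to its first return, and let $\phi(z,U)$ be the result of making the forward moves along~$U$. In other words, each $u\ne r$ visited by~$U$ has its arrow replaced by its last exit. This is the transition rule for rooted trees used by Propp and Wilson~\cite{PW}.

Once the excursions $U_0,U_{-1},\ldots$ have visited every vertex, the tree at time~$0$ no longer depends on the starting tree. As usual, we take this as the test for coalescence. Read backward, the excursions form a $\Pt$-walk from~$r$, and the output points each $u\ne r$ to the vertex from which this walk first entered~$u$. This is the Aldous--Broder algorithm, continued until the walk is back at~$r$. Its running time~$\Tc$, in steps of the walk, is the cover-and-return time from~$r$. Reversing each excursion shows that this time has the same law for $P$ as for~$\Pt$.

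\subsection{FMMR}

Place at each vertex~$u$ an infinite stack of independent \emph{cards}, numbered $1,2,\ldots$. Each shows the arrow $u\to y$ with probability $P(u,y)$. Given a tree rooted at~$x$, a \emph{backward move} reads the next card at~$x$ and inserts its arrow. This closes a unique cycle, which passes through~$x$. The arrow $x'\to x$ of that cycle is then deleted, leaving a tree rooted at~$x'$. (A loop $x\to x$ changes nothing.) This move is familiar from the proof of the Markov chain tree theorem \cite[Section~9.2]{AF}.

A forward move that deletes $x\to y$ is undone by the backward move with card $x\to y$, and conversely. If the forward move is along $x'\to x$ and takes $z'$ to~$z$, then $\wt(z')P(x',x)=\wt(z)P(x,y)$. Hence, whenever $\phi(z',U)=z$,
\begin{equation}\label{reversal}
\mu(z')\Pr(U)=\mu(z)\Pr(\mbox{backward moves from $z$ retrace $U$ and end at }z').
\end{equation}
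Summing over $z'$ and~$U$ shows that the root returns to~$r$ almost surely from every admissible~$z$, and then that $\mu$ is stationary for~$\phi$.

At each stage FMMR must draw a transition of the reversed chain and impute the excursion that caused it. By~\eqref{reversal}, backward moves do both at once. So the algorithm is:
\begin{quote}
Start from a tree~$z$ rooted at~$r$. Make backward moves until the root has visited every vertex and is again at~$r$. Output the current tree.
\end{quote}
Let $T_z$ be the number of cards read.

When the root first reaches $u\ne r$, the arrow deleted is $u\to z(u)$. So $z$ is always the first-entrance tree of the path of the root. If $z$ is drawn from~$\mu$, then by~\eqref{reversal} that path is the $\Pt$-walk of CFTP. In particular $\Lc(T_z)=\Lc(\Tc\mid\mbox{output}=z)$ for admissible~$z$, as in~\cite{DF,FMMR}.

\subsection{Cycle popping and golf}

\emph{Cycle popping with root~$v$} looks at the top card of every stack other than that at~$v$. As long as these cards contain a cycle, it removes (pops) the cards of one such cycle. When they form a tree, it outputs that tree. Let $W_v$ be the number of cards read, which is $n-1$ plus the number popped. We use the following results of Wilson~\cite{Wilson}; see also~\cite{PW}. The procedure stops almost surely, and neither the popped cards nor the output depends on the order of popping. The output has law proportional to~$\wt$ and is independent of the popped cards. Moreover
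\begin{equation}\label{wilsonmean}
\EE W_v=\sum_u\rho(u)\kappa(u,v)\le 2h.
\end{equation}

To play \emph{golf} from a tree~$z$ rooted at~$r$, place
$$
a_z(u):=\#\{\mbox{children of }u\}+{\bf 1}(u=r)
$$
balls at each vertex~$u$, making $n$ balls in all. While some vertex holds two or more balls, read the next card there and move one ball along its arrow. The game ends with one ball on each vertex. Let $G_z$ be the number of cards read.

If $z$ has $\ell$ leaves, then initially there are $\ell$ empty vertices and $\ell$ surplus balls. One way to play is to let the surplus balls walk one after another, each stopping at the first empty vertex it finds. This game has mean length at most~$\ell h$, and Lemma~\ref{least} shows that the order of play does not matter.

\section{The running time from every tree}\label{every}

\begin{theorem}\label{main}
Let $z$ be any tree rooted at~$r$. Almost surely, the following two procedures read the same cards and output the same tree:
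\begin{itemize}
\item[\rm(i)] FMMR started from~$z$;
\item[\rm(ii)] golf from~$z$, followed by cycle popping with root~$r$ on the unread cards.
\end{itemize}
Consequently the output of FMMR has law~$\mu$ and is independent of~$T_z$, and $T_z=G_z+W_r$ with independent summands.
\end{theorem}

In particular, both the running time and the output depend on~$z$ only through the numbers of children of its vertices.

The proof uses two deterministic lemmas. For $m:V\to\{0,1,\ldots\}$, let $\Cc(m)$ be the multiset of arrows on the first $m(u)$ cards at each~$u$. Let $z+\Cc(m)$ be the multigraph obtained by adding the arrows of~$z$. Say that $m$ \emph{balances}~$z$ if every vertex of this multigraph has equal indegree and outdegree. The first lemma is the usual abelian property and least action principle; compare~\cite{DiaconisFulton,FLP}.

\begin{lemma}\label{least}
All completed games of golf from~$z$ read the same number $g(u)$ of cards at each~$u$. The vector~$g$ balances~$z$, and $g\le m$ for every~$m$ that balances~$z$.
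\end{lemma}

\begin{proof}
If the cards read so far are $\Cc(m)$, the number of balls at~$u$ is $1+\mathrm{indeg}(u)-\mathrm{outdeg}(u)$, with degrees taken in $z+\Cc(m)$. So a completed game balances~$z$.

Now let $m$ balance~$z$, and consider the first move of a game that reads a card outside $\Cc(m)$, say at~$u$. Before this move, $u$ has sent out exactly $m(u)$ balls, and it has received balls only along arrows of $\Cc(m)$. It therefore holds at most one ball, and the move is illegal. So no game exceeds~$m$. Applied to two completed games, this also gives the first assertion.
\end{proof}

\begin{lemma}\label{euler}
Let $z$ be rooted at~$r$, let $v\in V$, and suppose that
\begin{itemize}
\item[\rm(a)] in $z+\Cc(m)$, $\mathrm{outdeg}(u)-\mathrm{indeg}(u)={\bf 1}(u=v)-{\bf 1}(u=r)$ for all~$u$;
\item[\rm(b)] the cards numbered $m(u)+1$, $u\ne v$, form a tree~$z^*$ rooted at~$v$.
\end{itemize}
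Then the first $n-1+\sum_u m(u)$ backward moves from~$z$ read $m(u)+{\bf 1}(u\ne v)$ cards at each~$u$ and end at~$z^*$. During these moves the root traverses each arrow of $z+\Cc(m)$ once, against its direction.
\end{lemma}

\begin{proof}
List the arrows of $z+\Cc(m)$ out of~$u$ in the order
\begin{equation}\label{list}
\mbox{card }m(u),\ \ \mbox{card }m(u)-1,\ \ \ldots,\ \ \mbox{card }1,\ \ u\to z(u),
\end{equation}
omitting the last entry if $u=r$. Walk from~$v$, always leaving by the first unused arrow, until this is impossible. By~(a) the walk ends at~$r$, and the unused arrows have equal indegree and outdegree at every vertex.

Suppose an arrow out of~$u$ is unused. Then $u\ne r$, and $u\to z(u)$ is unused because it is listed last. Hence an arrow out of~$z(u)$ is unused. Iterating, we find an unused arrow out of~$r$, which is impossible. So the walk uses every arrow.

Now start from~$z^*$ and make the forward moves along this walk. The successive arrows out of~$u$ are card $m(u)+1$ (if $u\ne v$) and then the entries of~\eqref{list}. All but the entry $u\to z(u)$ are deleted in turn, so the final tree is~$z$. Undo these moves, last one first. Each is undone by the backward move whose card is the arrow it deleted. At~$u$ the cards required are those numbered $1,2,\ldots,m(u)+{\bf 1}(u\ne v)$, in that order, and these are the cards the stack supplies.
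\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Golf reads cards one at a time, choosing each stack on the basis of cards already read. So the unread cards form fresh stacks, independent of the game. Thus (ii) stops almost surely, and the last sentence of the theorem follows from the pathwise claim and Wilson's results.

Let (ii) pop $k(u)$ cards at~$u$ and output~$z^*$. The popped cards form cycles, so $m:=g+k$ balances~$z$. Also $k(r)=0$. Apply Lemma~\ref{euler} with $v=r$. After $j:=n-1+\sum_u m(u)$ backward moves, the cards read are those of~(ii), the tree is~$z^*$, and the root has visited every vertex and is at~$r$. So FMMR stops after some number $j'\le j$ of moves. It remains to show that $j'=j$.

By time~$j'$ each $u\ne r$ has had a card read, and its current arrow is the last card read there. Write $m'(u)+{\bf 1}(u\ne r)$ for the number of cards read at~$u$ by then. The arrows deleted so far are exactly $z+\Cc(m')$. They are also the reversed steps of the root, whose path is closed. So $m'$ balances~$z$, and Lemma~\ref{least} gives $m'(r)\ge g(r)$. If $j'<j$, then move $j'+1$ reads card $m'(r)+1>g(r)$ at~$r$. But the first $j$ moves read only $g(r)$ cards at~$r$. Hence $j'=j$.
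\end{proof}

We can now answer our question. Let $\tau_v$ denote the hitting time of~$v$ by a $P$-walk from~$r$, taken independent of~$W_r$.

\begin{theorem}\label{best}
{\rm(a)} Let $z$ be a Hamiltonian path with root~$r$ and leaf~$v$. At the first moment when the root has visited every vertex, FMMR has read exactly the cards that cycle popping with root~$v$ reads from the same stacks, and its current tree is the output of that procedure. The full running time satisfies $\Lc(T_z)=\Lc(W_r+\tau_v)$.

{\rm(b)} If $z$ has $\ell$ leaves, then for every nondecreasing $\psi\ge0$,
$$
\EE\,\psi(T_z)\ge\min_{v\ne r}\EE\,\psi(W_r+\tau_v+\ell-1).
$$
Thus every such cost is minimized by a Hamiltonian path. In particular,
\begin{equation}\label{bestmean}
\min_z\EE T_z=\sum_u\rho(u)\kappa(u,r)+\min_{v\ne r}H(r,v)\le3h,
\end{equation}
and only Hamiltonian paths attain this minimum.
\end{theorem}

\begin{proof}
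(a) Let $m(u)$ be the number of cards popped at~$u$ by cycle popping with root~$v$. Then $z+\Cc(m)$ consists of a path from $v$ to~$r$ together with cycles that avoid~$v$. So Lemma~\ref{euler} applies. No arrow of this multigraph enters~$v$, so the root reaches~$v$ only at the last of the moves described there, and that move completes the covering. For the last claim, note that golf from~$z$ has one surplus ball, at~$r$, and one empty vertex,~$v$.

(b) The root~$r$ has a child, so it holds a surplus ball. Play that ball last. The other $\ell-1$ surplus balls read at least $\ell-1$ cards and leave one leaf~$v$ empty. Given their moves, the walk of the last ball has length distributed as~$\tau_v$. Now use Theorem~\ref{main} and~\eqref{wilsonmean}.
\end{proof}

\begin{remark}
If $P$ is reversible, the law of the unoriented tree does not depend on the root. The final trip back to~$r$ may then be omitted, and in~(a) the whole run is Wilson's algorithm. For general~$P$, one recovers Wilson's algorithm with any desired root by making that vertex the leaf of the initial path.
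\end{remark}

\section{Speedup results for trees}\label{rates}

\subsection{General chains}

To see how much the start matters, we must estimate~$G_z$. Write $f_v:=H(\cdot,v)$, so that
\begin{equation}\label{poisson}
Pf_v(u)-f_v(u)=-1+{\bf 1}(u=v)/\rho(v).
\end{equation}
For any function~$f$ on~$V$,
\begin{equation}\label{parts}
\sum_u(a_z(u)-1)f(u)=\sum_{u\ne r}[f(z(u))-f(u)].
\end{equation}
Let $D_v(z)$ be the value of~\eqref{parts} for $f=f_v$, and let $\delta_v(t)$ be its value for $f={\bf 1}(f_v>t)$. Thus $\delta_v(t)$ is the net number of arrows of~$z$ that cross level~$t$ of~$f_v$ upward, and $D_v(z)=\int_0^\infty\delta_v(t)\,dt$. Put
$$
D(z):=\max_v\int_0^\infty\delta_v(t)\,dt,\qquad
D^+(z):=\max_v\int_0^\infty\delta_v(t)^+\,dt.
$$

\begin{theorem}\label{bounds}
For every irreducible~$P$ and every tree~$z$ rooted at~$r$ with $\ell$ leaves,
$$
D(z)\le\EE G_z\le\Bigl(\sqrt{D^+(z)}+\sqrt{h\ln\ell}\Bigr)^2.
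$$
\end{theorem}

\begin{proof}
Let $x_i\to y_i$ be the $i$th move of the game. By~\eqref{poisson},
\begin{equation}\label{mart}
M_v:=\sum_{i\le G_z}[f_v(y_i)-Pf_v(x_i)]=G_z-\frac{g(v)}{\rho(v)}-D_v(z).
\end{equation}
This is a martingale with bounded increments, stopped at a time of finite mean. So $\EE M_v=0$, which gives the lower bound.

For the upper bound, fix $b>0$ and a leaf~$v$. Put $F:=b+f_v$ and $\lambda:=1/(b+h)$. Away from~$v$ we have $PF=F-1\le e^{-\lambda}F$. Hence $e^{\lambda i}$ times the product of~$F$ over the positions of the $n$ balls after $i$ moves is a nonnegative supermartingale until $v$ is filled. If $v$ is filled last, this happens at time~$G_z$, with one ball on each vertex. Therefore
$$
\EE\bigl[e^{\lambda G_z};\ v\mbox{ is filled last}\bigr]
\le\prod_uF(u)^{a_z(u)-1}
=\exp\int_0^\infty\frac{\delta_v(t)}{b+t}\,dt
\le e^{D^+(z)/b}.
$$
Sum over the leaves and apply Jensen's inequality to get $\EE G_z\le(b+h)(\ln\ell+D^+(z)/b)$. Now take the infimum over~$b$.
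\end{proof}

A slow tree should thus climb some~$f_v$ as steeply as it can. Define
$$
s_v(u):=\max_{y:\,P(u,y)>0}\,[f_v(y)-f_v(u)]^+,\qquad
\Sigma:=\max_v\sum_u s_v(u).
$$
For reversible~$P$, the \emph{graph of~$P$} joins distinct $u$ and~$y$ when $P(u,y)>0$.

\begin{theorem}\label{worst}
Let $P$ be reversible, and let its graph have maximum degree~$\Delta$. With maxima taken over admissible trees rooted at~$r$,
\begin{itemize}
\item[\rm(a)] $\displaystyle \Sigma-4h\le\max_z\EE G_z\le\bigl(\sqrt\Sigma+\sqrt{h\ln n}\bigr)^2$;
\item[\rm(b)] $\displaystyle \tfrac1{10}(\EE\Tc+\Sigma)\le\max_z\EE T_z\le C(\EE\Tc+\Delta\Sigma)$, where $C$ is a universal constant.
\end{itemize}
\end{theorem}

The arrows of steepest ascent form a forest, with a component for each local maximum of~$f_v$. The next lemma bounds the cost of joining the components.

\begin{lemma}\label{components}
Let $P$ be reversible, and let $\nu(t)$ be the number of connected components of $S_t:=\{f_v>t\}$ in the graph of~$P$. Then
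$$
\int_0^\infty\nu(t)\,dt\le\sum_x\rho(x)\kappa(x,v)\le2h.
$$
\end{lemma}

\begin{proof}
Write $f:=f_v$ and $c(u,y):=\rho(u)P(u,y)$. Fix $x\ne v$. For $0\le t<f(x)$, let $K_t$ be the component of~$S_t$ containing~$x$, and set
$$
\eta_x(u):=\int_0^{f(x)}\frac{{\bf 1}(u\in K_t)}{\rho(K_t)}\,dt.
$$
Then $\eta_x(v)=0$ and $\sum_{x\ne v}\rho(x)\eta_x(x)=\int_0^\infty\nu(t)\,dt$. It suffices to show that $\eta_x(x)\le\kappa(x,v)$.

Let $\{u,y\}$ be an edge with $f(u)\ge f(y)$. If exactly one of its ends lies in~$K_t$, then that end is~$u$, and $f(y)\le t<f(u)$. By the Cauchy--Schwarz inequality,
$$
[\eta_x(u)-\eta_x(y)]^2\le[f(u)-f(y)]\int_0^{f(x)}\frac{{\bf 1}(u\in K_t,\ y\notin K_t)}{\rho(K_t)^2}\,dt.
$$
Since $v\notin K_t$, reversibility and~\eqref{poisson} give
$$
\sum_{u\in K_t,\ y\notin K_t}c(u,y)[f(u)-f(y)]=\sum_{u\in K_t}\rho(u)[f(u)-Pf(u)]=\rho(K_t).
$$
So the energy ${\cal E}:=\sum_{\{u,y\}}c(u,y)[\eta_x(u)-\eta_x(y)]^2$ is at most $\eta_x(x)$. For the conductances~$c$, the effective resistance between $x$ and~$v$ is $\kappa(x,v)$. Dirichlet's principle therefore gives $\eta_x(x)^2\le\kappa(x,v)\,{\cal E}\le\kappa(x,v)\,\eta_x(x)$.
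\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
(a) For admissible~$z$ we have $\int\delta_v^+\le\sum_{u\ne r}[f_v(z(u))-f_v(u)]^+\le\Sigma$. So the upper bound follows from Theorem~\ref{bounds}.

For the lower bound, let $v$ attain~$\Sigma$ and write $f:=f_v$. Insert the vertices one at a time, in nonincreasing order of~$f$. When $u$ is inserted, join it by one edge to each existing component that contains a neighbor of~$u$, using a neighbor with largest~$f$ in that component. This builds a spanning tree~${\cal T}$ of the graph of~$P$. Its restriction to~$S_t$ has $\nu(t)$ components, and hence $|S_t|-\nu(t)$ edges. Integrating over~$t$,
$$
\sum_u f(u)-\sum_{\{u,y\}\in{\cal T}}\min\{f(u),f(y)\}=\int_0^\infty\nu(t)\,dt.
$$
Also, the edges added along with~$u$ contribute at least $s_v(u)$ to $\sum_{\cal T}|f(u)-f(y)|$. Orient ${\cal T}$ toward~$r$ to get an admissible~$z$. Since $a_z(u)-1=\deg_{\cal T}(u)-2+2\cdot{\bf 1}(u=r)$,
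\begin{align*}
D_v(z)&\ge\sum_{\{u,y\}\in{\cal T}}[f(u)+f(y)]-2\sum_uf(u)\\
&=\sum_{\{u,y\}\in{\cal T}}|f(u)-f(y)|-2\int_0^\infty\nu(t)\,dt\ \ge\ \Sigma-4h,
\end{align*}
by Lemma~\ref{components}. Theorem~\ref{bounds} completes the proof of~(a).

\smallskip
(b) Put $\bar t:=\EE\Tc$. Since $\kappa(r,u)\le\bar t$ for all~$u$, we have $h\le2\bar t$. The maximum of $\EE T_z$ is at least its $\mu$-average~$\bar t$, and by~(a) it is at least $\Sigma-8\bar t$. The lower bound follows.

For the upper bound we adapt the chaining method used for cover times in~\cite{KKLV,DLP}. Recall Talagrand's functionals $\gamma_\alpha(V,d):=\inf\max_v\sum_{j\ge0}2^{j/\alpha}d(v,V_j)$, where the infimum is over subsets with $|V_0|=1$ and $|V_j|\le2^{2^j}$. We need two results, in which $C$ denotes a universal constant.
\begin{itemize}
\item (Ding, Lee, and Peres~\cite{DLP}.) For a reversible chain, $\gamma_2(V,\sqrt\kappa)^2$ is at most $C$ times the mean cover time from the worst starting vertex.
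\item (Dirksen~\cite[Theorem~3.5]{Dirksen}.) Let $d_1,d_2$ be metrics such that $\Pr(|Y_v-Y_w|\ge\sqrt x\,d_2(v,w)+x\,d_1(v,w))\le2e^{-x}$ for all $v\ne w$ and $x\ge0$. Then for $x\ge1$, with probability at least $1-e^{-x}$,
$$
\osc Y\le C\bigl[\gamma_2(V,d_2)+\gamma_1(V,d_1)+\sqrt x\,\max d_2+x\max d_1\bigr].
$$
\end{itemize}
Here $\osc Y:=\max_vY_v-\min_vY_v$. The mean cover time from any vertex is at most $h+\bar t\le3\bar t$. Also $\gamma_1(V,\kappa)\le\gamma_2(V,\sqrt\kappa)^2$, directly from the definition. So both of these quantities are $O(\bar t\,)$.

Fix an admissible~$z$. We have $D_v(z)\le\Sigma$. By reversibility $P(z(u),u)>0$, so $-D_v(z)\le\sum_{u\ne r}s_v(z(u))\le\Delta\Sigma$. Let $\Lambda:=\max_v g(v)/\rho(v)$, and note that $G_z\le\Lambda$. The vertex filled last has $g=0$, so \eqref{mart} gives
\begin{equation}\label{self}
\Lambda\le R+\osc M,\qquad R:=(1+\Delta)\Sigma.
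\end{equation}

Let $v\ne w$ and $f:=f_v-f_w$. By the triangle inequality, $f$ takes values in $[-H(v,w),H(w,v)]$. By~\eqref{poisson},
$$
\sum_{u,y}\rho(u)P(u,y)[f(y)-f(u)]^2=2\sum_u\rho(u)f(u)[f(u)-Pf(u)]=2\kappa(v,w).
$$
So the martingale that ends at $M_v-M_w$ has increments bounded by $\kappa(v,w)$, and the sum of their conditional variances is at most $2\Lambda\kappa(v,w)$. Freedman's inequality~\cite{Freedman} says that a martingale with increments bounded by~$b$ reaches level~$t$, while this sum is at most~$\sigma^2$, with probability at most $\exp\{-t^2/(2\sigma^2+2bt)\}$. Hence, for any $\lambda>0$, the process $Y_v:=M_v{\bf 1}(\Lambda\le\lambda)$ satisfies Dirksen's hypothesis with $d_2=2\sqrt{\lambda\kappa}$ and $d_1=2\kappa$. So there is a universal~$C_1$ with
$$
\Pr\Bigl(\osc Y>C_1\bigl[\sqrt{\lambda\bar t x}+\bar t x\bigr]\Bigr)\le e^{-x},\qquad x\ge1.
$$

Choose $\epsilon>0$ with $C_1(\sqrt\epsilon+\epsilon)\le1/4$, and put $\lambda_0:=\max\{4R,\bar t/\epsilon\}$. For $\lambda\ge\lambda_0$, \eqref{self} shows that $\lambda/2<\Lambda\le\lambda$ forces $\osc Y>\lambda/4$. Taking $x=\epsilon\lambda/\bar t$, we get
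$$
\Pr(\lambda/2<\Lambda\le\lambda)\le e^{-\lambda/\lambda_0}.
$$
Summing over $\lambda=2^j\lambda_0$, $j\ge1$, gives $\EE G_z\le\EE\Lambda\le2\lambda_0$. Finally, $\EE W_r\le4\bar t$ by~\eqref{wilsonmean}.
\end{proof}

\begin{remark}
We do not know whether the factor~$\Delta$ in~(b) can be removed.
\end{remark}

\subsection{Specific examples of chains}

Our first example is the analogue of the model in~\cite{DF}. Let $V=\{1,\ldots,n\}$, $r=1$, and $P(u,y)=w_y$, where $w_1\ge\cdots\ge w_n>0$. Our second is simple random walk on the torus ${\bf Z}_L^d$, with $d\ge2$ fixed and $n=L^d$.

For $d\ge3$, let $\Gamma_d$ be the mean number of visits to the origin, counting time~$0$, by simple random walk on~${\bf Z}^d$ started there. For $d\ge2$, put
$$
\Theta_s(x):=\sum_{k\in{\bf Z}^d}e^{-2\pi^2|k|^2s/d}\,e^{2\pi ik\cdot x},\qquad
c_d:=\int_{[0,1]^d}\max_{1\le j\le d}\Bigl|\int_0^\infty\partial_j\Theta_s(x)\,ds\Bigr|\,dx.
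$$

\begin{center}
{\small Table 1. Mean running times as $n\to\infty$.}\\[1ex]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|l||l|l||}\hline
Chain & CFTP & FMMR (worst) & FMMR (best)\\ \hline
Uniform weights & $n\ln n$ & $n\ln n$ & $3n$\\
$w_i\propto\theta^i$, $0<\theta<1$ & $\asymp\theta^{-n}$ & $\asymp\theta^{-n}$ & $n$\\
Torus, $d=2$ & $\frac1\pi n(\ln n)^2$ & $c_2\,n^{3/2}$ & $\frac2\pi n\ln n$\\
Torus, $d\ge3$ & $\Gamma_d\,n\ln n$ & $c_d\,n^{1+1/d}$ & $(2\Gamma_d+1)n$\\ \hline
\end{tabular}
\end{center}

Entries marked $\asymp$ hold up to constant factors, and the rest are asymptotic equivalents. The CFTP column records known cover times; see~\cite{AF} and, for $d=2$, \cite{DPRZ}.

\begin{theorem}
The last two columns of Table~1 give the maximum and minimum of $\EE T_z$ over admissible trees, and $0<c_d<\infty$. Moreover, for any weights~$w$, the time $T_z$ increases stochastically with the set of leaves of~$z$. It is stochastically smallest for a path with leaf~$2$ and largest for the star.
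\end{theorem}

\begin{proof}
(Weights.) Every card points to~$y$ with probability~$w_y$, wherever it is read. So $G_z$ is the time a coupon collector needs to see every leaf of~$z$, and the stochastic comparisons follow. By~\eqref{wilsonmean}, $\EE W_1=n-2+1/w_1$. The best mean is therefore $n-2+1/w_1+1/w_2$. For the star, $\EE G_z$ lies between $1/w_n$ and $\sum_i1/w_i$, and it equals $n\sum_{j<n}1/j$ for uniform weights. This gives the first two rows.

\smallskip
(Torus, best start.) By symmetry $H(r,v)=H(v,r)$. This equals $n-1$ when $v$ is a neighbor of~$r$, since the mean return time is~$n$. It is no smaller for other $v\ne r$, since a walk to~$r$ must pass through a neighbor. The torus has a Hamiltonian cycle, so an admissible path attains~\eqref{bestmean}. The best mean is thus $2\bar H+n-1$, where $\bar H:=n^{-1}\sum_uH(u,r)$. It is classical~\cite{AF} that $\bar H\sim\pi^{-1}n\ln n$ for $d=2$, that $\bar H\sim\Gamma_dn$ for $d\ge3$, and that $h\le2\bar H$.

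\smallskip
(Torus, worst start.) We have $h\ln n=o(nL)$. By Theorem~\ref{worst}(a) and~\eqref{wilsonmean}, it suffices to show that $\Sigma\sim c_d\,nL$. By symmetry take $v=0$. Let $p_t$ be the law at time~$t$ of the rate-one continuous-time walk from~$0$. Then $f_0(u)=n\int_0^\infty[p_t(0)-p_t(u)]\,dt$. So for each of the $2d$ unit vectors~$e$,
$$
f_0(u+e)-f_0(u)=-L\int_0^\infty\xi_{s,e}(u)\,ds,\qquad
\xi_{s,e}(u):=nL\,[p_{sL^2}(u+e)-p_{sL^2}(u)].
$$

The Fourier coefficient of $p_{sL^2}$ at~$k$ is $\exp\{-(sL^2/d)\sum_j[1-\cos(2\pi k_j/L)]\}$. It tends to $e^{-2\pi^2|k|^2s/d}$, and it is at most $e^{-8|k|^2s/d}$ when all $|k_j|\le L/2$. By dominated convergence, $\xi_{s,e}(u)-\partial_e\Theta_s(u/L)\to0$ uniformly in~$u$ and in~$s$ in compact subsets of $(0,\infty)$.

To control small and large~$s$, note that the coordinates of the walk are independent. So $\sum_u|p_t(u+e)-p_t(u)|$ equals the corresponding sum for one coordinate. The Cauchy--Schwarz inequality and Parseval's identity on~${\bf Z}_L$ then give
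$$
\frac1n\sum_u|\xi_{s,e}(u)|\le\Bigl(\sum_{k\in{\bf Z}}4\pi^2k^2e^{-16k^2s/d}\Bigr)^{1/2}.
$$
The same bound holds for $\int|\partial_e\Theta_s|\,dx$. It is $O(s^{-3/4})$ as $s\to0$ and decays exponentially as $s\to\infty$, so it is integrable. Hence $c_d<\infty$ and
$$
\frac{\Sigma}{nL}=\frac1n\sum_u\max_e\Bigl[-\int_0^\infty\xi_{s,e}(u)\,ds\Bigr]^+\longrightarrow c_d.
$$
Finally, $c_d>0$ because $\int_0^\infty\partial_1\Theta_s\,ds$ has nonzero Fourier coefficients.
\end{proof}

\section{Coupling Aldous--Broder with Wilson}\label{last}

So far we have started FMMR from a fixed tree. Starting it from a random tree leads to a way of turning a run of Wilson's algorithm into a run of the Aldous--Broder algorithm.
\begin{enumerate}
\item Run cycle popping with root~$r$, and call its output~$Z$.
\item Play golf from~$Z$ with the unread cards.
\item At each vertex~$u$, list the popped cards in reverse order, then the golf cards in reverse order, and then, if $u\ne r$, the arrow $u\to Z(u)$.
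\item Walk from~$r$, always leaving by the first unused arrow on the list, for as long as possible. Let $\omega$ be this walk read backward.
\end{enumerate}

\begin{theorem}\label{coupling}
For every irreducible~$P$, the path~$\omega$ is distributed as a $\Pt$-walk from~$r$ stopped at its cover-and-return time, and its first-entrance tree is~$Z$. Its steps are the cards read in stages 1 and~2, each used once and reversed. Its length is
$$
\Tc=W_r+G_Z,
$$
and the two summands are independent.
\end{theorem}

\begin{proof}
Consider the triple made of~$Z$, the golf cards, and the popped cards, with the cards at each vertex kept in their order. The tree~$Z$ has law~$\mu$ and is independent of the popped cards, and golf is played with fresh cards. So the popped cards are independent of the pair formed by $Z$ and the golf cards. In particular, $W_r$ and $G_Z$ are independent.

Now run FMMR on new stacks from a tree drawn independently from~$\mu$. Form the triple made of its initial tree and the golf cards and popped cards of Theorem~\ref{main}(ii). Here too the popped cards are independent of the other two entries, so the two triples have the same law. By the proofs of Theorem~\ref{main} and Lemma~\ref{euler}, stages 3 and~4 applied to the second triple use every listed arrow and produce the path of the root in FMMR. By Section~2.2, that path is a $\Pt$-walk stopped at its cover-and-return time, and its first-entrance tree is the initial tree. All of these statements concern the law of the triple, so they hold for the first triple as well.
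\end{proof}

\begin{remark}
The coupling matches individual steps, which it reorders and reverses. Fredes and Marckert~\cite{FM,FMsurvey} anticipated that a time reversal would be needed. The return to~$r$ cannot be dropped. If $V=\{r,v\}$, $P(r,v)=1$, and $P(v,r)=\epsilon$, then the cover time from~$r$ is~$1$, whereas $\EE W_r=1/\epsilon$.
\end{remark}

\end{document}
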